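\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Trk}{T^{\mathrm{rk}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On entropy inequalities, Gaussian quadratic forms and\\ small p-values of sample distance multivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast tests based on distance covariance and distance multivariance replace the null distribution by a Gaussian quadratic form. We study when this is safe at all significance levels simultaneously. To a marginal with all exponential moments we attach the best constant $\kappa\ge1$ in an inequality between energy distance and relative entropy. If the other variables are independent with finite first moments, then the permutation critical values exceed those of the quadratic form asymptotically at most by the factor $\kappa$, uniformly in the level. No smaller factor works for all binary second variables. For the Euclidean distance we prove a strict form of $\kappa=1$ for the univariate normal distribution, for uniform distributions on intervals and spheres, and for the symmetric Bernoulli distribution. If one variable has such a known marginal, or is real and replaced by its ranks, then the conditional null tail given the other variables is at most a constant multiple of the tail of the quadratic form, for every sample size and every threshold. The constant depends on the other variables only through an effective rank, and under the above conditions on them it tends to one. For ranks we also obtain an explicit dimension-free bound with fractional degrees of freedom.
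\end{abstract}

\tableofcontents

\section{Introduction}

Distance covariance \cite{SRB} and its extension to $n$ random vectors, distance multivariance \cite{BKS}, lead to test statistics whose null distribution converges to a Gaussian quadratic form. Berschneider and B\"ottcher \cite{BB} computed moments of this form and of the statistic, and obtained p-values which need no resampling. One of their tools is a tail estimate by a chi-squared variable with fractional degrees of freedom, which refines that of \cite{SB}. They point out that for finite samples the statistic is not a Gaussian quadratic form, and they support the approximation by simulations, mostly with Bernoulli, uniform and normal marginals. For $n=2$, Edelmann \cite{Ede} proved that the form with estimated eigenvalues yields an asymptotically exact test at each fixed level.

At a fixed level, however, a moderate number of permutations does the same job. The quadratic form is needed most for levels which are too small for resampling, as in large scale multiple testing, and there weak convergence says nothing. In this paper we determine when the approximation can be trusted at all levels.

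Let $T=N\cdot{}^N\!M^2$ be the test statistic for $N$ observations of $(X_1,\dots,X_n)$, with distances $\psi_i$ and doubly centered distance matrices $A_i$. With the centering matrix $\Pi$ and the Hadamard product $\circ$ set
\begin{equation}\label{eq:BQ}
B=\tfrac1N\Pi(A_2\circ\dots\circ A_n)\Pi,\qquad Q=\sum_{k,i}\lambda_k\beta_iZ_{ki}^2 .
\end{equation}
Here $\beta_1\ge\beta_2\ge\dots$ are the eigenvalues of $B$, $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues belonging to the law $\mu$ of $X_1$, and the $Z_{ki}$ are independent standard normal variables. Under independence and first moment conditions $Q$ converges to the limit studied in \cite{BB}.

\begin{theorem*}[Theorems \ref{thm:S} and \ref{thm:tail}]
Let $X_1$ be independent of $(X_2,\dots,X_n)$ and let $\psi_1$ be the Euclidean distance. Suppose that $X_1$ is univariate normal, uniform on an interval or a sphere, or symmetric Bernoulli, or that $X_1$ is real and replaced by its ranks. Then, conditionally on the samples of $X_2,\dots,X_n$,
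\[
\Prob(T\ge x)\le C\,\Prob(Q\ge x)\qquad\text{for all $N$ and all $x$,}
\]
where $C$ depends only on $\mu$ and on a bound for $\tr B/\beta_1$. If $X_2,\dots,X_n$ are independent and non-constant with $\E\psi_i(X_i)<\infty$, then almost surely
\[
\sup_{x\ge0}\frac{\Prob(T\ge x)}{\Prob(Q\ge x)}\xrightarrow{N\to\infty}1 .
\]
\end{theorem*}

The three marginals favored in \cite{BB} are thus safe, whatever the other variables are. But they are special. Let $\kappa\ge1$ be the smallest constant such that the energy distance of any law $\nu$ from $\mu$ is at most $2\kappa\lambda_1$ times its relative entropy.

\begin{theorem*}[Theorem \ref{thm:perm}]
Let $\E e^{t\psi_1(X_1)}<\infty$ for all $t$, let $X_1$ be non-constant, and let $X_2,\dots,X_n$ be as above. Compare the critical values obtained by permuting the sample of $X_1$ with those of $Q$, using estimated $\lambda_k$. The supremum of their ratio over all levels in $(0,\frac12]$ has almost surely limit superior at most $\kappa$. Already for $n=2$ and Bernoulli variables $X_2$ no smaller constant is possible.
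\end{theorem*}

For a Bernoulli marginal with parameter $0.1$, for example, $\kappa$ exceeds $2$. Two ingredients of the proofs may be useful elsewhere:
\begin{itemize}
\item Domination by a Gaussian vector of fractional dimension passes from one random vector to all positive quadratic forms in its independent copies (Theorem \ref{thm:tensor}). For ranks it follows that the moment generating function of $T$ at positive arguments is bounded by that of $Q$, once the factor $\zeta(2m)$ in the $m$-th cumulant is replaced by $\zeta(m+1)$ (Theorem \ref{thm:mgf}).
\item For a class of symmetric log-concave laws on $\R$ which contains the normal law, the distribution functions satisfy $\int(F_\nu-F_\mu)^2dx\le\lambda_1\int\log\frac{d\nu}{d\mu}\,d\nu$, and the constant $\lambda_1$ is sharp (Theorem \ref{thm:S}).
\end{itemize}

The closest earlier result is the moderate deviation theorem of Drton, Han and Shi \cite{DHS} for degenerate U-statistics with bounded kernels and eigenfunctions. It is two-sided, whereas our bounds are one-sided. But it needs $x=o(N^\vartheta)$ with $\vartheta\le\frac13$, and $\vartheta<\frac18$ for the classical rank statistics. Logarithmic asymptotics of rank statistics are treated in \cite{Nik}. Tail comparison up to a constant goes back to Pinelis \cite{Pin} for Rademacher variables and to Talagrand \cite{Tal} for bounded real summands. Bobkov and G\"otze \cite{BG} showed that strict sub-Gaussianity governs uniform one-sided approximation of densities of i.i.d.\ sums. For equal weights $B_{ij}$, bounds on $\E e^{\theta T}$ uniform in $N$ are studied in mean-field theory, see \cite{DRG} for the attractive logarithmic gas.

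For applications (Section \ref{sec:tests}) the results mean the following.
\begin{itemize}
\item It suffices to transform one variable to ranks. Bonferroni corrections based on $Q$ are then asymptotically valid for any number of tests against a fixed integrable response.
\item For ranks, \eqref{eq:bernstein} gives a test which keeps its level for all $N$ and $n$, without moment conditions.
\item If no marginal has $\kappa=1$, then very small p-values computed from $Q$ can be wrong even in the exponent.
\end{itemize}

\section{Gaussian quadratic forms with fractional degrees of freedom}

Let $\xi$ be a centered random vector on a probability space $(\mathcal X,\mu)$ with values in a real separable Hilbert space $\cH$. We always assume
\begin{equation}\label{eq:L}
\E e^{t\|\xi\|^2}<\infty\qquad\text{for all }t>0 .
\end{equation}
Let $\cH=\cH_1\oplus\dots\oplus\cH_K$, denote the components of $y\in\cH$ by $y^k$, and fix $\gamma_k>0$ and $r_k\ge0$. On $\cH^N$ consider functions
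\[
q(y_1,\dots,y_N)=\frac12\sum_{k=1}^K\sum_{i,j=1}^N(B_k)_{ij}\ip{y_i^k}{y_j^k}+\text{a continuous affine function},
\]
where the matrices $B_k$ are positive semidefinite with operator norm $\|B_k\|<1/\gamma_k$. For independent copies $\xi_j$ of $\xi$ we are interested in the inequality
\begin{equation}\label{eq:dom}
\E e^{q(\xi_1,\dots,\xi_N)}\le\prod_k\det(I-\gamma_kB_k)^{-r_k/2}\cdot\exp\max_y\Big(q(y)-\sum_{j,k}\frac{\|y_j^k\|^2}{2\gamma_k}\Big).
\end{equation}
It is an equality if the $\xi^k$ are independent and $N(0,\gamma_kI)$ distributed in dimension $r_k$. We say that $\xi$ is \textbf{dominated} with parameters $(\gamma_k,r_k)$ if \eqref{eq:dom} holds for $N=1$ and all such $q$. The $r_k$ need not be integers.

\begin{theorem}[Tensorization]\label{thm:tensor}
If $\xi$ is dominated, then \eqref{eq:dom} holds for all $N$ and all $q$ as above.
\end{theorem}

\begin{remark}
The usual Gaussian comparison for sub-Gaussian vectors \cite{HKZ} gives \eqref{eq:dom} with $r_k=\dim\cH_k$, which is infinite in our applications. Replacing one variable at a time is a standard device, see \cite{Sko} for scalar quadratic forms. Below no Gaussian vector is substituted, since none exists for fractional $r_k$.
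\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:tensor}]
Apply the case $N=1$ to $\xi_N$, with the other variables fixed. This produces the factor $\prod_k(1-\gamma_k(B_k)_{NN})^{-r_k/2}$ and replaces $q$ by $\tilde q=\max_{y_N}(q-\sum_k\|y_N^k\|^2/2\gamma_k)$. The function $\tilde q$ has the same form as $q$, with the positive semidefinite matrices
\[
(\tilde B_k)_{ij}=(B_k)_{ij}+\frac{\gamma_k(B_k)_{iN}(B_k)_{jN}}{1-\gamma_k(B_k)_{NN}},\qquad i,j<N.
\]
Now $I-\gamma_k\tilde B_k$ is a Schur complement of $I-\gamma_kB_k$. So it is positive definite, and $\det(I-\gamma_kB_k)=(1-\gamma_k(B_k)_{NN})\det(I-\gamma_k\tilde B_k)$. Induction completes the proof.
\end{proof}

Domination is verified by entropy. For a probability measure $\nu$ with finite relative entropy $D(\nu)=\int\log\frac{d\nu}{d\mu}\,d\nu$ let $m=m(\nu)=\int\xi\,d\nu$ and $V_k=\int\|\xi^k-m^k\|^2d\nu$. The Gibbs principle states that $\log\E e^g\ge\int g\,d\nu-D(\nu)$, with equality for $d\nu\propto e^gd\mu$. For $N=1$ and $s_k=\gamma_kB_k\in[0,1)$ we have $\int q(\xi)\,d\nu=q(m)+\sum_ks_kV_k/2\gamma_k$. Hence \eqref{eq:dom} holds for this $q$ if
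\begin{equation}\label{eq:crit}
D(\nu)\ge\sum_k\Big(\frac{\|m^k\|^2+s_kV_k}{2\gamma_k}+\frac{r_k}2\log(1-s_k)\Big)\qquad\text{for }d\nu\propto e^{q(\xi)}d\mu.
\end{equation}

\begin{lemma}[Sub-Gaussian vectors are dominated]\label{lem:sub}
Let $K=2$ and $0\le d=\dim\cH_1<\infty$. Assume that $\log\E e^{\ip f\xi}\le\frac12(\gamma_1\|f^1\|^2+\gamma_2\|f^2\|^2)$ for all $f\in\cH$. Then $\xi$ is dominated with parameters $(\gamma_1,d)$ and $(\gamma_2,r)$, where
\[
r=2\log\E\exp\big(\|\xi^1\|^2/2\gamma_1+\|\xi^2\|^2/2\gamma_2\big).
\]
\end{lemma}

\begin{proof}
Put $a=\sum_k\|m^k\|^2/2\gamma_k$. By the Gibbs principle the assumption gives $D(\nu)\ge a$, and the definition of $r$ gives $D(\nu)\ge a+V_2/2\gamma_2-r/2$. Average these with weights $1-s_2$ and $s_2$, and use $-s_2\ge\log(1-s_2)$. This is \eqref{eq:crit} for $s_1=0$. Thus for $B_1=0$ the first block contributes the same factor as an independent $N(0,\gamma_1I)$ vector in $\cH_1$. This remains true for $B_1>0$, because $e^{B_1\|y^1\|^2/2}$ is a mixture of exponentials of linear functions.
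\end{proof}

\section{Entropy inequalities for a marginal distribution}\label{sec:entropy}

Let $\psi(x)=\int(1-\cos x\cdot t)\,\rho(dt)$ with a symmetric L\'evy measure $\rho$ of full support, as in \cite{BKS}. Let $X$ be a non-constant random vector with law $\mu$ and $\E\psi(X)<\infty$. Its \textbf{feature map} is $\xi(x)=e^{\mathrm ix\cdot}-\E e^{\mathrm iX\cdot}$, with values in $\cH=L^2(\rho)$, regarded as a real Hilbert space. It satisfies $\|\xi(x)-\xi(y)\|^2=2\psi(x-y)$, and any centered map with this property can be used instead. The eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of the covariance operator of $\xi$ are the marginal coefficients of \cite{BB}. Moreover $\|m(\nu)\|^2=-\iint\psi(x-y)\,(\nu-\mu)(dx)\,(\nu-\mu)(dy)$ is the energy distance.

Assume \eqref{eq:L}, that is, $\E e^{t\psi(X)}<\infty$ for all $t$, and define
\[
\kappa=\sup_{0<D(\nu)<\infty}\frac{\|m(\nu)\|^2}{2\lambda_1D(\nu)} .
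\]
By the Gibbs principle, $\kappa$ is the smallest constant with $\log\E e^{\ip f\xi}\le\kappa\lambda_1\|f\|^2/2$ for all $f$. Hence $1\le\kappa<\infty$. Let $\cH'$ be the eigenspace of $\lambda_1$, let $\cH''$ be its orthogonal complement, and write $f=f'+f''$. We say that \textbf{condition (S)} holds if \eqref{eq:L} holds and there are $\gamma\in(0,\lambda_1)$ and $c>0$ such that for all $f$
\begin{align}
\log\E e^{\ip f\xi}&\le\tfrac12\lambda_1\|f'\|^2+\tfrac12\gamma\|f''\|^2,\label{eq:S1}\\
\log\E e^{\ip{f'}\xi}&\le\tfrac12\lambda_1\|f'\|^2-c\min(\|f'\|^2,\|f'\|^4).\label{eq:S2}
\end{align}
This is a strict form of $\kappa=1$.

\begin{theorem}[Marginals with $\kappa=1$]\label{thm:S}
Let $\psi$ be the Euclidean norm. Condition (S) holds for the following laws, and for their translates and dilates:
\begin{enumerate}
\item the Bernoulli distribution with parameter $\frac12$;
\item the uniform distribution on $[0,1]$;
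\item the uniform distribution on the sphere $S^d\subset\R^{d+1}$, $d\ge1$;
\item every density $e^{-V}$ on $\R$ such that $V\in C^2$ is even and $V'(x)/x$ is positive and nondecreasing on $(0,\infty)$, in particular the normal density.
\end{enumerate}
\end{theorem}

For $U$ uniform on $[0,1]$ one has $\lambda_k=2/(\pi k)^2$ and can take $\xi=(\sqrt{\lambda_k}e_k)_{k\ge1}$ with $e_k(u)=\sqrt2\cos k\pi u$. In this case we prove more.

\begin{theorem}[The uniform distribution]\label{thm:unif}
For every $K$ the vector $(e_1(U),\dots,e_K(U))$, split into its coordinates, is dominated with parameters $\gamma_k=k$ and $r_k=1/k$.
\end{theorem}

\begin{remark}
For affine $q$ this is the Lebedev--Milin inequality. The quadratic terms require a remainder in that inequality. We obtain it from conformal invariance and a constrained inequality, in the spirit of stability results such as \cite{Car}. The constrained inequality is due to Osgood, Phillips and Sarnak \cite{OPS}, see also \cite{Wid}: if $F(t)=\sum_{k\ge1}a_k\cos kt$ is smooth and $\int_{-\pi}^\pi e^{F}\cos t\,dt=0$, then
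\begin{equation}\label{eq:OPS}
\log\frac1{2\pi}\int_{-\pi}^{\pi}e^F\,dt\le\frac18\sum_{k\ge1}ka_k^2 .
\end{equation}
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
We verify \eqref{eq:crit}. Via $z=e^{\pm\mathrm i\pi u}$ we regard $\nu$ as an even measure on the unit circle. It has a smooth positive density and real Fourier coefficients $c_k=m^k/\sqrt2$, and $V_k=1+c_{2k}-2c_k^2$. Let $h(v)=v-1-\log v$ for $v\ge1$ and $h(v)=0$ otherwise. After maximizing over $s_k$, it suffices to prove
\begin{equation}\label{eq:goal}
D(\nu)\ge\sum_{k\ge1}\frac{c_k^2}k+\sum_{k\ge1}\frac{h(V_k)}{2k}.
\end{equation}

For signed measures with smooth density put $\mathcal I(\sigma)=-\iint\log|z-w|\,d\sigma\,d\sigma=\sum_{k\ge1}|\hat\sigma(k)|^2/k$. For $-1<a<1$ let $\nu_a$ be the image of $\nu$ under $\tau_a(z)=(z-a)/(1-az)$. Since $|\tau_az-\tau_aw|^2=|z-w|^2|\tau_a'(z)||\tau_a'(w)|$, passing from $\nu$ to $\nu_a$ lowers both $\mathcal I$ and $D$ by $\int\log|\tau_a'|\,d\nu$. For measures of total mass zero $\mathcal I$ is invariant. The Poisson measure with coefficients $a^k$ is mapped to the uniform one. Therefore, with $d_k=c_k-a^k$,
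\[
D(\nu)-\mathcal I(\nu)=D(\nu_a)-\mathcal I(\nu_a),\qquad \mathcal I(\nu_a)=\sum_{k\ge1}d_k^2/k .
\]

Let $F_a(t)=-4\int\log|e^{\mathrm it}-w|\,\nu_a(dw)=4\sum_k\hat\nu_a(k)\cos(kt)/k$. As $a\to1$, the measure $\nu_a$ tends to the point mass at $-1$, and its density stays bounded away from this point. So $F_a$ stays bounded on $\{\cos t\ge0\}$, while $\liminf e^{F_a(t)}\ge|e^{\mathrm it}+1|^{-4}$. By Fatou's lemma $\int e^{F_a}\cos t\,dt\to-\infty$. In the same way the limit is $+\infty$ as $a\to-1$. Choose $a$ such that this integral vanishes. The Gibbs principle and \eqref{eq:OPS} yield $D(\nu_a)\ge4\mathcal I(\nu_a)-2\mathcal I(\nu_a)$, and thus
\[
D(\nu)\ge\sum_kc_k^2/k+\sum_kd_k^2/k .
\]

Finally, $V_k\le2$ and $V_k=1+d_{2k}+2d_k^2-(a^k+2d_k)^2$. The function $h$ is nondecreasing and $\frac12$-Lipschitz on $(-\infty,2]$, and $h(1+y)\le y^2/2$. Hence $h(V_k)\le\frac12d_{2k}^2+d_k^2$. This gives $\sum_kh(V_k)/2k\le\sum_kd_k^2/k$, and \eqref{eq:goal} follows.
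\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:S}]
In cases 1--3, every standardized linear functional of $\xi'$ is distributed as one coordinate of a uniform point on the sphere of radius $\sqrt l$ in $\R^l$, with $l=1$, $2$ and $d+1$, respectively. This variable is bounded and symmetric, and its moment of order $2j$ is the Gaussian one times $\prod_{i<j}l/(l+2i)$. This proves \eqref{eq:S2}.

In case 1 we have $\xi''=0$, so \eqref{eq:S1} follows. In case 2, Theorem \ref{thm:unif} with affine $q$ gives \eqref{eq:S1} with $\gamma=\max_{k\ge2}k\lambda_k=\lambda_1/2$. In case 3 we use Beckner's inequality \cite{Bec}: if $Y_k$ is a spherical harmonic of degree $k$, then
\[
\log\E\exp\sum_{k\ge1}Y_k\le\frac12\sum_{k\ge1}g_k\,\E Y_k^2,\qquad g_k=\frac{\Gamma(k+d)}{\Gamma(k)\Gamma(d+1)}.
\]
By the Funk--Hecke formula (see \cite{FL}), the eigenvalue $\lambda_{(k)}$ of the kernel $-|x-y|$ in degree $k\ge1$ is proportional to $\Gamma(k-\frac12)/\Gamma(k+d+\frac12)$. We have $g_1=1$ and
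\[
\frac{g_{k+1}\lambda_{(k+1)}}{g_k\lambda_{(k)}}=\frac{(k-\frac12)(k+d)}{k(k+d+\frac12)}<1 .
\]
So \eqref{eq:S1} holds with $\gamma=g_2\lambda_{(2)}$. Case 4 is proved in Section \ref{app:normal} in the Appendix.
\end{proof}

\section{Sample distance multivariance}

For i.i.d.\ observations $(x_1^{(j)},\dots,x_n^{(j)})$, $1\le j\le N$, let $A_i=-\Pi\big(\psi_i(x_i^{(j)}-x_i^{(k)})\big)_{j,k}\Pi$. The test statistic of \cite{BKS} is $T=\frac1N\sum_{j,k}\prod_i(A_i)_{jk}$. The notation of Section \ref{sec:entropy} now refers to $X_1$ and $\psi_1$, and $\xi_j=\xi(x_1^{(j)})$.

The matrix $B$ in \eqref{eq:BQ} is positive semidefinite by Schur's product theorem, and its rows sum to zero. We assume $B\ne0$. Choose $v_j\in\ell^2$ with Gram matrix $B$ and $\sum_jv_j\otimes v_j=\operatorname{diag}(\beta_1,\beta_2,\dots)$. Then $\sum_jv_j=0$ and
\begin{equation}\label{eq:T}
T=-\sum_{j,k}B_{jk}\,\psi_1(x_1^{(j)}-x_1^{(k)})=\|S\|^2,\qquad S=\sum_jv_j\otimes\xi_j .
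\end{equation}

In Sections \ref{sec:mgf} and \ref{sec:tail} we assume that $X_1$ is independent of $(X_2,\dots,X_n)$, and \emph{all probabilities are conditional on the samples of $X_2,\dots,X_n$}. So $B$ is fixed, and $Q$ is the squared norm of a Gaussian vector with the covariance of $S$.

In the \textbf{rank case} $X_1$ is any real random variable and $\psi_1=|\cdot|$. Its observations are replaced by their ranks divided by $N+1$, with ties broken at random, and $Q$ is defined with $\lambda_k=2/(\pi k)^2$. (See \cite{Boe} for versions of multivariance with uniform marginals.) Denote the resulting statistic by $\Trk$. For uniform $U_j$ with ranks $R_j$ one has $\E(|U_j-U_k|\mid R_1,\dots,R_N)=|R_j-R_k|/(N+1)$. So by \eqref{eq:T} the statistic $T$ with uniform $X_1$ satisfies
\begin{equation}\label{eq:rank}
\Trk=\E(T\mid\text{ranks}).
\end{equation}

A sequence of matrices $B=B_N$ is called \textbf{regular} if $(\beta_i)_i$ converges in $\ell^1$ to a non-zero limit and $\max_jB_{jj}\to0$.

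\begin{lemma}\label{lem:regular}
If $X_2,\dots,X_n$ are independent and non-constant with $\E\psi_i(X_i)<\infty$, then $(B_N)$ is almost surely regular.
\end{lemma}

\begin{proof}
Let $w_j$ be the tensor product of the features of $x_2^{(j)},\dots,x_n^{(j)}$. These vectors are i.i.d., centered, non-degenerate and square integrable. The matrix $NB$ is the Gram matrix of the vectors $\hat w_j$ obtained by empirically centering first each factor and then the product. By the strong law of large numbers, $\frac1N\sum_j\|\hat w_j-w_j\|^2\to0$, $\max_j\|w_j\|^2/N\to0$, and $\frac1N\sum_jw_j\otimes w_j$ converges in trace norm.
\end{proof}

\subsection{Exponential moments of the finite sample distribution}\label{sec:mgf}

\begin{theorem}[Domination by a fractional form]\label{thm:mgf}
Let $N$, $n$ and $B$ be arbitrary.
\begin{enumerate}
\item Assume \eqref{eq:L} and put $r=2\log\E\exp(\|\xi\|^2/2\kappa\lambda_1)$. For $0\le2\theta\kappa\lambda_1\beta_1<1$,
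\[
\E e^{\theta T}\le\det(I-2\theta\kappa\lambda_1B)^{-r/2}.
\]
\item For $X_1$ uniform on $[0,1]$ with $\psi_1=|\cdot|$, and in the rank case, we have for $0\le2\theta\lambda_1\beta_1<1$
\begin{equation}\label{eq:zeta}
\log\E e^{\theta T}\le\sum_{m\ge1}\frac{(2\theta\lambda_1)^m}{2m}\,\zeta(m+1)\,\tr B^m .
\end{equation}
In particular, for all $y>0$,
\begin{equation}\label{eq:bernstein}
\Prob\Big(T\ge\frac{\tr B}3+\frac4{\pi^2}\Big(\sqrt{\zeta(3)\,y\,\tr B^2}+\beta_1y\Big)\Big)\le e^{-y}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The two bounds are the moment generating functions of $\kappa\lambda_1\sum_i\beta_i\chi^2_r$ and $\sum_{i,k}\frac{\lambda_1\beta_i}k\chi^2_{1/k}$, with independent chi-squared variables. The series for $\log\E e^{\theta Q}$ is \eqref{eq:zeta} with $\zeta(2m)$ in place of $\zeta(m+1)$. So the second form has the mean and the largest coefficient of $Q$, and its variance is larger by the factor $\zeta(3)/\zeta(4)\approx1.11$.
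\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:mgf}]
Part 1 follows from Lemma \ref{lem:sub} with $d=0$ and Theorem \ref{thm:tensor}. For part 2 apply Theorems \ref{thm:unif} and \ref{thm:tensor} with $B_k=2\theta\lambda_1k^{-2}B$ and let $K\to\infty$. This gives the bound $\prod_k\det(I-2\theta\lambda_1B/k)^{-1/2k}$, whose logarithm is the series in \eqref{eq:zeta}. The rank case follows from \eqref{eq:rank} and Jensen's inequality. The series is at most $\theta\tr B/3+\theta^2\lambda_1^2\zeta(3)\tr B^2/(1-2\theta\lambda_1\beta_1)$. The usual Chernoff argument \cite[Lemma 1]{LM} yields \eqref{eq:bernstein}.
\end{proof}

\subsection{Tails of the finite sample distribution}\label{sec:tail}

A Chernoff bound loses an unbounded factor against the tail of $Q$. Under (S) this loss can be removed.

\begin{theorem}[Validity at all levels]\label{thm:tail}
Assume (S), or consider the rank case.
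\begin{enumerate}
\item If $\tr B\le\mathfrak r\beta_1$, then for all $N$ and all $x\ge0$, with $y=x/(\lambda_1\beta_1)$,
\[
\Prob(T\ge x)\le Ce^{-c\min(y,\,y^2/N)}\,\Prob(Q\ge x).
\]
The constants $C,c>0$ depend only on $\mu$, $\psi_1$ and $\mathfrak r$, and in the rank case only on $\mathfrak r$.
\item For every regular sequence $(B_N)$,
\[
\lim_{N\to\infty}\ \sup_{x\ge0}\ \frac{\Prob(T\ge x)}{\Prob(Q\ge x)}=1 .
\]
\end{enumerate}
\end{theorem}

The proof is given in Sections \ref{app:const} and \ref{app:one} in the Appendix. A large value of $T$ is produced by the few leading coordinates of $S$. Theorem \ref{thm:tensor} shows that the infinitely many other coordinates remain bounded on this event. They may acquire a shift, but \eqref{eq:S1} ensures that the shift costs at least as much probability as it gains.

\subsection{General marginals and the permutation distribution}

Now $\mu$ is unknown, and $X_1$ may depend on the other variables. Let $T^\pi$ be the statistic after a uniformly distributed permutation $\pi$ of the sample of $X_1$, and let $\Prob_\pi$ denote probability given all data. Put $q_N^\pi(\alpha)=\sup\{x:\Prob_\pi(T^\pi\ge x)\ge\alpha\}$. Let $\hat q_N(\alpha)$ be the upper $\alpha$-quantile of $Q$ with the $\lambda_k$ replaced by the eigenvalues $\hat\lambda_k$ of $A_1/N$. For $n=2$ this is the critical value of the spectral test in \cite{Ede}. Set
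\[
\varrho_N=\sup_{0<\alpha\le1/2}q_N^\pi(\alpha)/\hat q_N(\alpha).
\]

\begin{theorem}[The exact safety factor]\label{thm:perm}
Assume \eqref{eq:L}.
\begin{enumerate}
\item If $(B_N)$ is almost surely regular, then $1\le\liminf\varrho_N\le\limsup\varrho_N\le\kappa$ almost surely.
\item For every $\kappa'<\kappa$ there is a Bernoulli variable $X_2$, independent of $X_1$, such that for $n=2$ we have $\liminf\varrho_N\ge\kappa'$ almost surely.
\end{enumerate}
In particular, for $n=2$, one has $\varrho_N\to1$ almost surely for every non-constant $X_2$ with $\E\psi_2(X_2)<\infty$ if and only if $\kappa=1$.
\end{theorem}

\begin{proof}
1. Fix the data outside a null set and rescale $B$ such that $\beta_1=1$. Write $T^\pi=\|S^\pi\|^2$ with $S^\pi=\sum_jv_j\otimes\xi_{\pi j}$. We use two couplings with independent samples, in the tradition of \cite{Hoe}.

Let $\xi_1^*,\dots,\xi_N^*$ be new independent copies of $\xi$ and $S^*=\sum_jv_j\otimes\xi_j^*$. Choose $\pi$ uniformly among the minimizers of $\sum_j\|\xi_{\pi j}-\xi_j^*\|^2$. By exchangeability $\pi$ is uniform and independent of the vectors $\eta_i=\xi_i-\xi^*_{\pi^{-1}i}$. Empirical measures converge in the quadratic Wasserstein distance, so $\frac1N\sum_i\E\|\eta_i\|^2\to0$. Since $\sum_jv_j=0$,
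\[
\E\|S^\pi-S^*\|^2\le\frac{\tr B}{N-1}\sum_i\E\|\eta_i\|^2\to0 .
\]
By the central limit theorem in Hilbert space, and since $(\hat\lambda_k)\to(\lambda_k)$ in $\ell^1$, both quantile functions converge to that of the same non-degenerate quadratic form. Thus $q_N^\pi/\hat q_N\to1$ uniformly on each interval $[\alpha_0,\frac12]$.

Put $\bar\eta_i=\E\eta_i$. Then $S^\pi=\E(S^*\mid\pi)+S^\circ$ with $S^\circ=\sum_jv_j\otimes\bar\eta_{\pi j}$. By \eqref{eq:L} the averages $\frac1N\sum_i\E e^{t\|\eta_i\|^2}$ are bounded for every $t$. Uniform integrability and Jensen's inequality give
\begin{equation}\label{eq:small}
\frac1N\sum_ie^{t\|\bar\eta_i\|^2}\to1\qquad\text{for every }t>0.
\end{equation}
To bound $S^\circ$, take independent uniform indices $I_1,\dots,I_N$, and realize $\pi$ as a uniform choice among the permutations with the most agreements $\pi j=I_j$. By symmetry $\pi$ is uniform. Given $\pi$, the index $I_j$ equals $\pi j$ with probability $1-(1-\frac1N)^N$, and all other values are equally likely. Hence
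\[
\E\Big(\sum_jv_j\otimes\bar\eta_{I_j}\Bigm|\pi\Big)=aS^\circ,\qquad a=1-(1-\tfrac1N)^{N-1}\ge\tfrac12 .
\]
The $\bar\eta_{I_j}$ can be centered without changing the sum. By \eqref{eq:small} they then satisfy Lemma \ref{lem:sub} with $d=0$, any fixed $\gamma_2>0$ and $r\le1$, once $N$ is large. By Theorem \ref{thm:tensor} and Jensen's inequality, $\limsup_N\E e^{\theta\|S^\circ\|^2}<\infty$ for every $\theta$.

Theorem \ref{thm:mgf} for $S^*$ and the inequalities of Jensen and H\"older now show that $\E e^{\theta T^\pi}$ stays bounded whenever $2\theta\kappa\lambda_1<1$. Therefore $q_N^\pi(\alpha)\le\theta^{-1}\log(C/\alpha)$ for all $\alpha$ and all large $N$. On the other hand, $\hat q_N(\alpha)/\hat\lambda_1$ is at least the upper $\alpha$-quantile of $\chi_1^2$, which is asymptotic to $2\log(1/\alpha)$ as $\alpha\to0$. This handles $\alpha\le\alpha_0$ and proves part 1.

2. Choose $\nu$ with $\|m(\nu)\|^2>2\kappa'\lambda_1D(\nu)$ whose density takes finitely many values. This is possible, since conditioning a density on increasing finite partitions does not increase $D$ and approximates $m$. Let $X_2$ be Bernoulli with a small parameter $\eps$, and let $k\sim\eps N$ be the number of ones. Then $B$ has rank one and
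\[
T^\pi=\frac{\beta_1k}{1-k/N}\,\Big\|\frac1k\sum_{j\in J}\xi_j-\frac1N\sum_{j}\xi_j\Big\|^2,
\]
where $J$ is a uniformly distributed set of $k$ indices. Prescribe that $J$ contains $k\nu(A)+O(1)$ observations from each level set $A$ of the density. By Stirling's formula this event has probability $2\alpha_N=e^{-N(\iota+o(1))}$, where
\[
\iota=\eps D(\nu)+(1-\eps)D\Big(\frac{\mu-\eps\nu}{1-\eps}\Big)=\eps D(\nu)+O(\eps^2).
\]
Given the event, the mean over $J$ tends to $m(\nu)$ in probability. So $q_N^\pi(\alpha_N)\ge(1-o(1))\beta_1N\eps\|m(\nu)\|^2$. The Chernoff bound gives $\hat q_N(\alpha_N)\le(1+o(1))\,2\lambda_1\beta_1N\iota$. For small $\eps$ the ratio eventually exceeds $\kappa'$.
\end{proof}

\subsection{Testing independence at small levels}\label{sec:tests}

\begin{description}
\item[Quadratic form p-values.] Let $\hat p$ be the tail probability of $Q$ at the observed $T$. Under (S), or in the rank case, Theorem \ref{thm:tail} gives $\Prob(\hat p\le\alpha)\le C\alpha$ for all $\alpha$. For regular sequences $C$ can be replaced by $1+o(1)$. Every upper bound for the tail of $Q$, such as that of \cite{SB} in its range of validity, inherits this guarantee.
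\item[Many tests.] Test $M_N$ real variables, each replaced by its ranks, against one non-constant response $X_2$ with $\E\psi_2(X_2)<\infty$. Reject when $\hat p\le\alpha/M_N$. All tests share the matrix $B$. So the familywise error rate is at most $\alpha+o(1)$, however fast $M_N$ grows.
\item[Exact level.] In the rank case \eqref{eq:bernstein} gives a test of level $e^{-y}$ without any condition on the other variables. With $\beta_1$ replaced by $\sqrt{\tr B^2}$, it needs $O(nN^2)$ operations once the distances are known.
\item[Random vectors.] If $X_1$ takes values in $\R^d$, draw $N$ independent uniform points on $S^d$. Assign them to the observations of $X_1$ by a rule which commutes with relabeling, for instance by optimal transport as in \cite{DS}, after stereographic projection. Under the hypothesis the assigned points are i.i.d.\ uniform and independent of the other variables. So Theorem \ref{thm:tail} applies.
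\item[Total multivariance.] Its statistic is a sum $T_2+\dots+T_n$, where $T_i$ collects the subsets with largest element $i$. Each $T_i$ has the form \eqref{eq:T} in the variable $X_i$, with a matrix built from $X_1,\dots,X_{i-1}$. For mutually independent real variables replaced by ranks, \eqref{eq:bernstein} gives p-values which are valid conditionally on their predecessors. They can therefore be combined by Fisher's method.
\end{description}

\section{Examples and discussion}

\begin{example}[Two rank variables]
If $n=2$ and both variables are replaced by ranks, then $T$ is a version of the statistic of Blum, Kiefer and Rosenblatt. The matrix $B$ is, up to relabeling, a multiple of the pseudo-inverse of the Laplacian of a path. This gives $\beta_i^{-1}=2N(N+1)\sin^2(\pi i/2N)$ for $i<N$. So $\tr B\le\frac{\pi^2}6\beta_1$, and the sequence is regular. Theorem \ref{thm:tail} holds unconditionally, with absolute constants. In particular $\Prob(T\ge x)\le\Prob(Q\ge x)$ for all $N$ and all $x\ge K\sqrt N$, with an absolute constant $K$.
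\end{example}

\begin{example}[Skewed marginals]
If $\kappa=1$, then every standardized linear functional $e$ of $\xi'$ satisfies $\E\exp(te)\le\exp(t^2/2)$. So $\kappa>1$ as soon as $\E e^3\ne0$ or $\E e^4>3$. For a Bernoulli marginal with parameter $p\ne\frac12$, the inequality of Kearns and Saul \cite{KS} gives
\[
\kappa=\frac{1-2p}{2p(1-p)\log\frac{1-p}p},
\]
and the supremum is attained at the Bernoulli law with parameter $1-p$. Thus $\kappa\approx2.02$ for $p=0.1$ and $\kappa\approx10.8$ for $p=0.01$.
\end{example}

Some questions remain open. The constants in Theorem \ref{thm:tail} are not explicit, and we do not know whether their dependence on the effective rank is needed. We have not proved \eqref{eq:zeta} with $\zeta(2m)$ in place of $\zeta(m+1)$. With estimated $\lambda_k$ we control ratios of critical values, but not ratios of probabilities. Finally, we have not determined $\kappa$ for the multivariate normal distribution.

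\section{Appendix}

\subsection{Proof of Theorem \ref{thm:S}, case 4}\label{app:normal}

Let $p=e^{-V}$, with distribution function $F$. The function $V$ is convex and grows at least quadratically, so \eqref{eq:L} holds. Take $\xi(x)=\sqrt2(1_{[x,\infty)}-F)\in L^2(\R)$. Then $\|m(\nu)\|^2=2\int(F-F_\nu)^2$, and $\ip h\xi$ is the centered function with derivative $-\sqrt2h$. Put
\[
\tau=\frac2{\lambda_1}=\inf_f\frac{\int(df/dx)^2dx}{\operatorname{Var}f(X)}.
\]
The choice $f=F$ shows that $\tau\le12\int p^2<12p(0)$.

The covariance kernel $2F(x\wedge y)-2F(x)F(y)$ is strictly positive. So $\lambda_1$ is simple, with a positive even eigenvector. Hence $\xi'$ is a multiple of an odd, strictly increasing function $\phi$ with $\E\phi^2=1$ and $\phi'(x)=\tau\int_x^\infty p\phi$. (Primes on real functions denote derivatives.) This function is bounded, and strictly concave on $(0,\infty)$. Thus $\phi/V'$ is strictly decreasing there, which gives $\phi'<\tau p\phi/V'$. So $w=\phi'/p$ satisfies
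\[
w'=V'w-\tau\phi<0\qquad\text{on }(0,\infty).
\]
We use two observations about smooth functions on $[0,\infty)$.

(a) \emph{Use the variable $u=F(x)\in[\frac12,1]$. Let $y$ be Lipschitz in $u$ and vanish at both ends. If $y_{uu}\le-\tau ky/p$ for a function $k$ with $0\le k\le1/u$, then $y\ge0$.}

Indeed, $p$ is concave in $u$, so $p\ge2p(0)(1-u)$. The positive function $H=u(1-u)(2u-1)$ solves $-H_{uu}=6H/(u(1-u))$. This implies the Hardy inequality $6\int z^2/(u(1-u))\,du\le\int z_u^2\,du$ for $z=\max(-y,0)$. Multiplying the assumption by $z$ and integrating, we get $\int z_u^2\le\tau\int kz^2/p\le\frac\tau{12p(0)}\int z_u^2$. Hence $z=0$.

(b) \emph{Let $A$ and $K$ be bounded with $A(0)=A(\infty)=K(0)=0$ and $A'=-\tau pK'$. If $A\ge0$ and $\int_0^\infty p\phi K=0$, then $A\equiv0$.}

Indeed, two integrations by parts give $\tau^2\int_0^\infty p\phi K=\tau\int_0^\infty\phi'K'=\int_0^\infty Aw'$.

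\medskip
\emph{Step 1: $J(\nu)=D(\nu)-\frac\tau2\int(F-F_\nu)^2$ is positive for $\nu\ne\mu$.}
The value $J(\nu)$ is the sum of the values at the laws with distribution functions $F\wedge F_\nu$ and $F\vee F_\nu$. By reflection it therefore suffices to show that $\mu$ is the only minimizer of $J$ on the set $\{F_\nu\le F\}$.

A minimizer $\nu$ exists. In fact, \eqref{eq:L} gives $\int\|\xi\|^2d\nu\le\eps D(\nu)+C_\eps$, the sublevel sets of $D$ are weakly compact, and $m$ is continuous on them. Define the bounded nondecreasing function $f$ by $f'=\tau(F-F_\nu)$ and $\int e^fp=1$. The law $\tilde\nu=e^f\mu$ satisfies $F_{\tilde\nu}\le F$. Convexity of the square gives $J(\tilde\nu)\le J(\nu)-\int\log\frac{d\nu}{d\tilde\nu}\,d\nu$. Hence $\nu=\tilde\nu$, that is,
\[
f''=\tau p(1-e^f),\qquad f'\ge0,\qquad f'(\pm\infty)=0 .
\]

For $x\ge0$ let $a(x)=f(x)$, $b(x)=f(-x)$ and $y=a'+b'$. Then $y_u=\tau(2-e^a-e^b)$ and $y_{uu}=-\tau(e^aa'+e^bb')/p\le-\tau e^by/p$. Also $ue^b\le\int_{-x}^\infty e^fp\le1$. By (a), $y\ge0$. So $A=\frac12(a'^2-b'^2)\ge0$. With $K=e^a-e^b-(a-b)$ we have $A'=-\tau pK'$ and
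\[
-(a-b)''=\tau p(a-b)+\tau pK .
\]
Integrating this against $\phi$ gives $\int_0^\infty p\phi K=0$. By (b), $A\equiv0$. Therefore $K\equiv0$ and $y\equiv0$, and so $e^a+e^b=2$. Then $a-b=e^a-e^b=2\tanh\frac{a-b}2$, which forces $a=b$. Thus $f$ is constant and $\nu=\mu$.

\medskip
\emph{Step 2: proof of \eqref{eq:S1}.}
Suppose it fails for a sequence $\gamma\uparrow\lambda_1$. Then $D(\nu)-\|m'\|^2/2\lambda_1-\|m''\|^2/2\gamma$ has a negative minimum. The minimizers have bounded entropy, and by Step 1 they converge to $\mu$. As above, their densities are proportional to $e^{\ip h\xi}$ with $h=m'/\lambda_1+m''/\gamma$. So $0\ne h\to0$.

Write $\ip{h'}\xi=t\phi$, let $\Sigma$ be the covariance operator of $\xi$, and expand $m$ in powers of $h$. The equation $\gamma h''=m''$ becomes
\[
(\gamma-\Sigma)h''=\tfrac12\E(\ip h\xi^2\xi'')+O(\|h\|^3).
\]
The operators $\gamma-\Sigma$ are uniformly invertible on $\cH''$, and $\E\phi^3=0$. Hence $t\ne0$ and $h''=t^2h_2+o(t^2)$, where $h_2\in\cH''$ solves $(\lambda_1-\Sigma)h_2=\frac12\E(\phi^2\xi)$. This means that $g=\ip{h_2}\xi-\frac12$ is even and bounded, with
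\[
g''=-\tau p(g+\phi^2/2),\qquad g'(\infty)=0 .
\]
The equation $\lambda_1h'=m'$ reads $t=\int\phi\,d\nu=t+t^3\,\E(\phi^2g+\phi^4/6)+o(t^3)$. Thus $K=\phi g+\phi^3/6$ satisfies $\int_0^\infty p\phi K=0$.

Now $y=g'$ satisfies $y_{uu}=-\tau(y+\phi\phi')/p<-\tau y/p$ for $x>0$. So $y\not\equiv0$, and $y\ge0$ by (a). But $A=\phi'g'$ satisfies $A'=-\tau pK'$, which contradicts (b).

\medskip
\emph{Step 3: proof of \eqref{eq:S2}.}
Apply the entropy form of \eqref{eq:S1} to $d\nu_t\propto e^{t\phi}d\mu$. This gives $\log\E e^{t\phi}\le t^2/2-\|m''(\nu_t)\|^2/2\gamma$. The map $k\mapsto\E(k\xi)$ is injective on bounded centered functions, and neither $\phi^2$ nor $e^{t\phi}$, $t\ne0$, is affine in $\phi$. So $m''(\nu_t)/t^2$ is non-zero and has a non-zero limit at $t=0$. This proves \eqref{eq:S2} for bounded $t$. For large $|t|$ it holds because $\phi$ is bounded.\qed

\subsection{Proof of Theorem \ref{thm:tail}, part 1}\label{app:const}

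Rescale such that $\lambda_1=\beta_1=1$, and let $\Gamma$ be the covariance operator of $S$. For $h\in\ell^2\otimes\cH$ let $h_j\in\cH$ be the contraction of $h$ with $v_j$. Then $\ip hS=\sum_j\ip{h_j}{\xi_j}$ and $\sum_j\|h_j\|^2\le\|h\|^2$.

Fix $b\in[\gamma,1)$ and $\theta\in(\frac12,\frac1{2b})$. Let $\cE$ be the tensor product of $\cH'$ with the span of the coordinates of $\ell^2$ for which $\beta_i>b$. Its dimension $d$ is at most $\mathfrak r\dim\cH'/b$. Let $Y$ be the projection of $S$ on $\cE$ and $R=\|S-Y\|^2$, so that $T=\|Y\|^2+R$. For $t\in\cE$ put
\[
z^2=\ip t{\Gamma t}=\sum_j\|t_j\|^2,\qquad \Delta(t)=\sum_j\min(\|t_j\|^2,\|t_j\|^4)\ge\tfrac14\min(z^2,z^4/N).
\]
Constants $C,c>0$ may depend on $\mu,\psi_1,\mathfrak r,b,\theta$.

\begin{lemma}[Half-spaces]\label{lem:half}
We have $\E e^{\theta R}\le C$. For $t\in\cE$ with $z\ge1$,
\[
\E\big(e^{\theta R};\ \ip tS\ge z^2\big)\le Cz^{-1}e^{-z^2/2-c\Delta(t)}.
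\]
\end{lemma}

\begin{proof}
For a set $J$ of indices let $L_J=\sum_{j\in J}\ip{t_j}{\xi_j}$, and let $z_J^2$ and $\Delta_J$ be the corresponding partial sums. Let $W_J$ be the projection of $\sum_{j\in J}v_j\otimes(\xi_j-t_j)$ on $\cE^\perp$. For the full index set $W_J=S-Y$, because $\sum_jv_j\otimes t_j=\Gamma t\in\cE$.

By \eqref{eq:S1} and Lemma \ref{lem:sub}, $\xi$ is dominated with parameters $(1,\dim\cH')$ and $(\gamma,r)$. The form $\|W_J\|^2$ has a matrix of norm at most $b$ in the first block and at most $1$ in the second. Both traces are at most $\mathfrak r$. For $\theta'<1/2b$ apply Theorem \ref{thm:tensor} to $L_J+\theta'\|W_J\|^2$. The maximum in \eqref{eq:dom} is attained at $y_j=t_j$, so the bound is $Ce^{z_J^2/2}$. For $\theta'=0$, \eqref{eq:S2} gives the better bound $e^{z_J^2/2-c\Delta_J}$. By H\"older's inequality, for each fixed $\theta'<1/2b$,
\begin{equation}\label{eq:joint}
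\E\exp(L_J+\theta'\|W_J\|^2)\le Ce^{z_J^2/2-c\Delta_J}.
\end{equation}
This contains $\E e^{\theta R}\le C$. By Markov's inequality it also proves the lemma if $z$ is bounded or $\Delta(t)\ge z^2/2$.

Otherwise the indices with $\|t_j\|\le1$ contribute at least $z^2/2$ to $z^2$. Fix $M$ with $\theta'=\theta M^2/(M-1)^2<1/2b$. For $z^2\ge4M$, partition all indices into $M$ groups $I$, such that in each group those with $\|t_j\|\le1$ contribute at least $z^2/4M$. Since $S-Y=\frac1{M-1}\sum_IW_{I^c}$, convexity gives
\[
e^{\theta R}\le\frac1M\sum_Ie^{\theta'\|W_{I^c}\|^2}.
\]
Tilt the law of $\xi_j$ by $e^{\ip{t_j}{\xi_j}}$. If $\|t_j\|\le1$, then $\ip{t_j}{\xi_j}$ has variance at least $c\|t_j\|^2$ and third absolute central moment at most $C\|t_j\|^2$. By the Berry--Esseen theorem, $L_I$ falls in any unit interval with tilted probability at most $C/z$. Hence, by \eqref{eq:S2},
\[
\Prob(L_I\ge y)\le Cz^{-1}e^{-y+z_I^2/2-c\Delta_I}\qquad\text{for all }y\in\R.
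\]
Use this conditionally on the variables outside $I$, with $y=z^2-L_{I^c}$. Then apply \eqref{eq:joint} to $J=I^c$.
\end{proof}

Let $\tilde Y$ be the Gaussian counterpart of $Y$ and $G(y)=\Prob(\|\tilde Y\|^2\ge y)\le\Prob(Q\ge y)$. For $y,h\ge0$,
\begin{equation}\label{eq:G}
G(y+h)\le Ce^{-h/3}G(y),\qquad G(y-h)\le C\sqrt{1+h}\,e^{h/2}G(y).
\end{equation}
For the first bound write $\|\tilde Y\|^2$ as $\chi_d^2$ times an independent factor in $(0,1]$. For the second, condition on all coordinates except one with variance $1$.

Put $\epsilon(y)=\exp(-c\min(y_+,y_+^2/N))$. We claim that
\begin{equation}\label{eq:ball}
\E(e^{\theta R};\ \|Y\|^2\ge y)\le C\epsilon(y)G(y).
\end{equation}
This is clear for $y\le4$. Let $y=s^2>4$ and $s'=s-1/s$. For a unit vector $\omega\in\cE$, Lemma \ref{lem:half} with $t=s'\omega/\ip\omega{\Gamma\omega}$ gives
\[
\E(e^{\theta R};\ \ip\omega Y\ge s')\le C\epsilon(y)\,\Prob(\ip\omega{\tilde Y}\ge s').
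\]
Average over uniform $\omega$. For $0\le u<1$ the cap $\{\omega_1\ge u\}$ has measure of order $(1-u^2)^{(d-1)/2}$. So the average on the left is at least $cs^{1-d}$ times the left side of \eqref{eq:ball}. The average of the probability on the right is at most
\[
Cs^{1-d}\,\E\big((\|\tilde Y\|^2-s'^2)^{(d-1)/2};\ \|\tilde Y\|\ge s'\big)\le Cs^{1-d}G(y),
\]
by \eqref{eq:G}. This proves \eqref{eq:ball}.

Now split according to $i\le R<i+1$. By \eqref{eq:ball} and \eqref{eq:G}, for integers $L\ge0$,
\begin{equation}\label{eq:sum}
\Prob(T\ge x,\ R\ge L)\le CG(x)\sum_{i\ge L}\sqrt{i+2}\;e^{-(\theta-1/2)i}\,\epsilon(x-i-1).
\end{equation}
Take $L=0$ and split the sum at $i=x/2$. This gives $\Prob(T\ge x)\le C\epsilon(x)G(x)$, with a smaller $c$, which is the assertion. In the rank case the assertion is trivial for $x\le1$. For $x>1$ it follows from \eqref{eq:rank}, Jensen's inequality and \eqref{eq:G}:
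\[
\Prob(\Trk\ge x)\le\E(T-x+1)_+=\int_{x-1}^\infty\Prob(T\ge y)\,dy\le C\epsilon(x-1)G(x).
\]
\qed

\subsection{Proof of Theorem \ref{thm:tail}, part 2}\label{app:one}

We keep the notation. The ratio equals $1$ at $x=0$. So it suffices to bound its limit superior by $1$ along an arbitrary sequence $x=x_N$, and we pass to subsequences freely. By regularity $\Gamma\to\Gamma_\infty$ in trace norm and $\max_j\|v_j\|\to0$. Choose $b$ above all limits of the $\beta_i$ which are less than $1$. Then $\cE$ is fixed for large $N$, the operator $\Gamma_\infty$ is the identity on $\cE$, and it has norm less than $1$ on $\cE^\perp$.

For bounded $x$ the claim follows from the central limit theorem in Hilbert space, together with \eqref{eq:dir} below in the rank case. By part 1 we can therefore assume that $x=s^2\to\infty$ and $x^2/N\to\tau<\infty$.

In the rank case let $T$ be the statistic of the underlying uniform sample $U_1,\dots,U_N$, and put $\Theta=\frac xN\sum_j\cos2\pi U_j$. Otherwise put $\Theta=0$. For $\eps>0$ and large $L$ define
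\[
\Omega=\{T-\Theta\ge x-\eps,\ |T-x|\le L,\ R\le L\}.
\]
By \eqref{eq:sum} and \eqref{eq:G}, for every fixed $L_1$ and all large $N$,
\begin{equation}\label{eq:trunc}
\Prob(T\ge x-L_1,\ R\ge L)+\Prob(T\ge x+L)\le C_{L_1}e^{-cL}\,\Prob(Q\ge x).
\end{equation}
So outside the rank case only $\Prob(\Omega)$ remains to be estimated.

\medskip
\emph{Step 1: reduction of the rank case.}
Let $P(u)=\pi\sum_jv_j(1_{\{U_j\le u\}}-u)$. Its sine coefficients are the coordinates of $S$. Thus $T=\int_0^1\|P\|^2$ and $R=\int_0^1\|P(u)-\sqrt2\sin(\pi u)Y\|^2du$. Since $\sum_jv_j=0$, the function $\|P\|^2$ is constant between order statistics. Its values $a_0,\dots,a_N$ depend on the ranks only. With the spacings $\ell_i$, which are independent of the ranks, we have $T=\sum_i\ell_ia_i$ and $\Trk=\frac1{N+1}\sum_ia_i$.

Let $|\cdot|_q$ be the $L^q$-norm for the uniform law on $\{0,\dots,N\}$. For deterministic $(g_i)$ and $q\ge1$,
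\begin{equation}\label{eq:dir}
\operatorname{Var}\sum_i\ell_ig_i\le\frac{|g|_2^2}N,\qquad \E|a|_q^q=\int_0^1\E\|P(u)\|^{2q}du\le(Cq)^q .
\end{equation}
The first bound comes from the covariance of the Dirichlet distribution, the second from symmetrization and Khintchine's inequality. In particular $\E(T-\Trk)^2\le C/N$.

We may assume $\Prob(\Trk\ge x)\ge\Prob(Q\ge x)$. In the rest of this step we condition on $\{\Trk\ge x\}$. The spacings keep their law and stay independent of the ranks. Taking $q=x$ in \eqref{eq:dir} shows that $\{|a|_4>Cx\}$ has unconditional probability at most $e^{-x}=o(\Prob(Q\ge x))$. So $|a|_4=O_P(x)$, and $T-\Trk=O_P(1)$. By \eqref{eq:trunc}, also $T-x$ and $R$ are $O_P(1)$.

Let $F_N$ be the empirical distribution function of the $U_j$, and put $g_i=a_i-x(1-\cos(2\pi i/N))$. We have $\|Y\|^2=x+O_P(1)$ and $x\sup_u|F_N(u)-u|=O_P(1)$. Hence
\[
\sum_i\ell_i|g_i|=\int_0^1\big|\,\|P(u)\|^2-2x\sin^2(\pi F_N(u))\big|\,du=O_P(\sqrt x).
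\]
By \eqref{eq:dir}, $|g|_1=O_P(\sqrt x)$. Therefore $|g|_2\le|g|_1^{1/3}|g|_4^{2/3}=o_P(x)$. Using \eqref{eq:dir} once more, and then Taylor's formula and integration by parts, we obtain
\[
T-\Trk=-x\int_0^1\cos(2\pi F_N(u))\,du+o_P(1)=\Theta+o_P(1).
\]
Consequently $(1-\eps)\Prob(\Trk\ge x)\le\Prob(\Omega)$ for large $L$ and $N$.

\medskip
\emph{Step 2: localization.}
For a unit vector $\omega\in\cE$ put $t=s\omega$ and
\[
\delta(\omega)=s^2-\ip t{\Gamma t},\quad Z=\ip tS-s^2,\quad W=S-\ip\omega S\omega,\quad \Omega_\omega=\Omega\cap\{\|Y-t\|\le1\}.
\]
Then $T-x=2Z+Z^2/s^2+\|W\|^2$, and $|Z|\le L+1$ on $\Omega_\omega$. By Lemma \ref{lem:half},
\begin{equation}\label{eq:piN}
\varpi_N(\omega):=se^{(s^2+\delta(\omega))/2}\,\Prob(\Omega_\omega)\le C_Le^{-c\Delta(t)}.
\end{equation}
On $\Omega$ the set $\{\omega:\|Y-s\omega\|\le1\}$ has measure $(c_d+o(1))s^{1-d}$, uniformly. Thus
\begin{equation}\label{eq:avg}
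\Prob(\Omega)\sim c_d^{-1}s^{d-2}e^{-s^2/2}\int\varpi_N(\omega)\,e^{-\delta(\omega)/2}\,d\omega .
\end{equation}
Here $\delta(\omega)=\sum_i\delta_i\omega_i^2$ with $\delta_i\ge0$ and $\delta_1=0$. The integrals of $e^{-\delta/2}$ and of $e^{-\delta/4}$ are both of order $\prod_i(1+\delta_i)^{-1/2}$. So $\delta$ is tight under the normalized measures $e^{-\delta/2}d\omega$. In view of \eqref{eq:piN}, it remains to study $\varpi_N(\omega)$ along convergent sequences $\omega=\omega_N$ for which $\delta(\omega)$ and $\Delta(t)$ stay bounded.

\medskip
\emph{Step 3: the tilted law.}
Let $\Prob^t$ have density proportional to $e^{\ip tS}$, and write $\E e^{\ip tS}=\rho_Ne^{\ip t{\Gamma t}/2}$. We may assume $\rho_N\to\rho_\infty\le1$. Then
\[
\varpi_N(\omega)=\rho_N\,s\,\E^t(e^{-Z};\ \Omega_\omega).
\]
Under $\Prob^t$ the $\xi_j$ are independent, with means $m_j$. Since $\Delta(t)$ is bounded, so are $\max_j\|t_j\|$ and $\sum_j\|t_j\|^4$. Only boundedly many $\|t_j\|$ exceed any given positive number. Hence $\sum_j\|v_j\|^2\|t_j\|\to0$, and the covariance of $S$ still tends to $\Gamma_\infty$ in trace norm. The mean is
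\[
\E^tS=\Gamma t+\sum_jv_j\otimes(m_j'-t_j)+\sum_jv_j\otimes m_j''.
\]
Here $\|\Gamma t-t\|^2\le\delta(\omega)\,\|(I-\Gamma)|_{\cE}\|\to0$. By \eqref{eq:S2} the third moments of $\xi'$ vanish. So $\|m_j'-t_j\|\le C\|t_j\|^3$, and the second term tends to zero by the Cauchy--Schwarz inequality.

The tilted density of $\xi_j$ is $1+\ip{t_j}{\xi_j}+O(\|t_j\|^2)$ in $L^2$, and $\xi''$ is uncorrelated with $\xi'$. So the inner product of the third term with any $h$ is at most $C\ip h{\Gamma h}^{1/2}$. This term therefore stays in a compact set, and we may assume that it converges to some $\bar m\in\ell^2\otimes\cH''$.

In the rank case $\E^t\cos2\pi U_j=t_j^2/4+O(t_j^4)$. So the mean of $\Theta$ tends to $\tau/4$, and its variance tends to $\tau/2$. Since $\sum_jv_j=0$, its covariance with $S$ is $O(\frac xN\sum_j\|v_j\||t_j|)=O(x^{3/2}/N)\to0$.

By the central limit theorem, $(Z/s,W,\Theta)$ converges in law to a Gaussian triple $(Z_0,W_\infty,\Theta_\infty)$ with independent components. Here $Z_0$ is standard normal and $W_\infty=W_0+W_1+\bar m$. The vector $W_0$ is standard normal on a hyperplane of $\cE$. The vector $W_1$ is independent of it and centered, with covariance $\Gamma_\infty$ on $\cE^\perp$. Moreover $\E e^{-\Theta_\infty/2}\le1$, the value in the rank case being $e^{-\tau/16}$.

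For $h\in\ell^2\otimes\cH''$, inequality \eqref{eq:S1} gives $\rho_N\E^te^{\ip hS}\le e^{\|h\|^2/2}$. Pass to the limit by Fatou's lemma and take $h=(I-\Gamma_\infty)^{-1}\bar m$. This yields $\rho_\infty e^{\ip{\bar m}h/2}\le1$. Consequently
\begin{equation}\label{eq:key}
\rho_\infty\,\E e^{\|W_1+\bar m\|^2/2}=\rho_\infty\,e^{\ip{\bar m}h/2}\,\E e^{\|W_1\|^2/2}\le\E e^{\|W_1\|^2/2}.
\end{equation}

\medskip
\emph{Step 4: a local limit theorem.}
We use the Fourier method of \cite[Section 10.2]{Bre}. Fix a continuous integrable $k>0$ on $\R$ whose Fourier transform has compact support. We claim that the measures $s\,\E^t(k(Z);\,(Z,W,\Theta)\in\cdot\,)$ converge weakly to the product of $(2\pi)^{-1/2}k(z)\,dz$ and the law of $(W_\infty,\Theta_\infty)$.

A fixed continuous linear functional $\Lambda$ of $(W,\Theta)$ has the form $\sum_j\ip{g_j}{\xi_j}$, with $\sum_j\|g_j\|^2\le C$ and $\max_j\|g_j\|\to0$. Given $K$, choose $\eta>0$ small. The indices with $\|t_j\|\le\eta$ contribute $(1-o(1))s^2$ to $\sum_j\|t_j\|^2$. For such $j$ and $|u|\le Ks$, Taylor's formula gives
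\[
\big|\E^te^{\mathrm i\ip{ut_j/s+g_j}{\xi_j}}\big|\le\exp\big(-cu^2\|t_j\|^2/s^2+C\|g_j\|^2\big).
\]
So $|\E^te^{\mathrm iuZ/s+\mathrm i\Lambda}|\le Ce^{-cu^2}$ for $|u|\le Ks$. For each real $a$, Fourier inversion and dominated convergence show that
\[
s\,\E^t\big(k(Z)e^{\mathrm iaZ+\mathrm i\Lambda}\big)=\frac1{2\pi}\int\hat k\Big(\frac us-a\Big)\E^te^{\mathrm iuZ/s+\mathrm i\Lambda}\,du\ \to\ \frac{\hat k(-a)}{\sqrt{2\pi}}\,\E e^{\mathrm i\Lambda(W_\infty,\Theta_\infty)}.
\]
This is the convergence of the finite-dimensional marginals.

For tightness, split the indices into two sets such that in each the small $t_j$ contribute at least $s^2/3$. By the same Fourier bound, the part $Z_J$ of $Z$ coming from either set satisfies $\sup_ys\,\E^tk(Z_J+y)\le C$. It is independent of the summands of $S$ in the other set. Hence for every orthogonal projection $O$,
\[
s\,\E^t\big(k(Z)\|O(S-\E^tS)\|^2\big)\le C\,\E^t\|O(S-\E^tS)\|^2 .
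\]
The right side is uniformly small for a suitable $O$ of finite codimension. Since the means of $W$ converge, the claim follows.

\medskip
\emph{Step 5: conclusion.}
For large $N$, on $\Omega_\omega$ the variable $Z$ is bounded, $2Z\ge\Theta-\|W\|^2-2\eps$, and the $\cE$-component of $W$ has norm at most $1$. By Step 4 and \eqref{eq:key},
\[
\limsup\varpi_N(\omega)\le\frac{\rho_\infty e^\eps}{\sqrt{2\pi}}\,\E\big(e^{(\|W_\infty\|^2-\Theta_\infty)/2};\ \|W_0\|\le1\big)\le e^\eps\,\Xi,
\]
where $\Xi=(2\pi)^{-1/2}\,\E(e^{\|W_0\|^2/2};\|W_0\|\le1)\,\E e^{\|W_1\|^2/2}$. This number is finite and does not depend on the direction $\omega$.

Now replace $S$ by its Gaussian counterpart and $\Omega$ by $\{x\le Q\le x+L,\ R\le L\}$. Formula \eqref{eq:avg} still holds. The tilted law is Gaussian, with $\rho_N=1$ and $\bar m=0$. So the corresponding $\varpi_N(\omega)$ converges, uniformly for bounded $\delta(\omega)$, to
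\[
\Xi_L=\frac{1-e^{-L/2}}{\sqrt{2\pi}}\,\E\big(e^{\|W_0\|^2/2};\|W_0\|\le1\big)\,\E\big(e^{\|W_1\|^2/2};\|W_1\|^2\le L\big).
\]
Comparing the two versions of \eqref{eq:avg} gives $\limsup\Prob(\Omega)/\Prob(Q\ge x)\le e^\eps\,\Xi/\Xi_L$. Let $L\to\infty$, so that $\Xi_L\to\Xi$, and then $\eps\to0$. Together with \eqref{eq:trunc} and Step 1 this proves the theorem.\qed

\end{document}
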